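\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\capa}{\mathrm{cap}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Rq}{\mathcal{R}_q}
\newcommand{\Tags}{\mathcal{T}}
\newcommand{\aim}{\textsf{AIM}}
\newcommand{\pgm}{\textsf{Private-PGM}}
\newcommand{\limit}[1]{\medskip\noindent\textit{\textbf{#1.}}}

\title{The Junction Tree Barrier: Time--Error Trade-offs for\\ Differentially Private Synthetic Data on Every Workload}
\author{Claude}
\date{Autonomous unpublished manuscript}

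\begin{document}
\maketitle

\begin{abstract}
We show that junction trees are a near-optimal way to generate differentially private synthetic data, workload by workload. For a weighted workload of marginals $W$, let $\tau_w(W)$ be the least weight that must be dropped to bring its treewidth down to $w$. If attributes have $m$ values, a junction tree gives error about $2\tau_w(W)$ in time $m^{O(w)}$. Assuming exponential hardness of Ring-SIS, we prove that for every workload and large enough $m$, no private mechanism does better in the worst case, up to polylogarithmic factors in the error and the exponent. For bounded-degree workloads, nearly the same holds at constant domain size. Under a constant-modulus form of SIS, we also prove a dichotomy: a class of workloads admits polynomial-time private synthetic data if and only if it has bounded treewidth.
\end{abstract}

\section{Introduction}

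Synthetic data is among the most requested products of differential privacy~\cite{DMNS}, since analysts can use it with the tools they already have. It is usually tailored to a \emph{workload}, a weighted list of marginals that it should preserve. Noisy answers to those marginals are cheap to compute. The expensive step is finding records that agree with them.

The \aim{} mechanism of McKenna, Mullins, Sheldon and Miklau~\cite{AIM} performs this step with \pgm~\cite{PGM}, whose cost is governed by the size of a junction tree. \aim{} therefore refuses to measure any marginal that would make the tree too large, however much privacy budget remains. Its authors report that error keeps falling as the cap is raised, while running time grows from hours to days. Several other generators are designed to work without a junction tree~\cite{PrivSyn,RAP,GEM,PRIME}.

Is the cap a defect of one method, or a property of the problem? Ullman and Vadhan~\cite{UV} proved that preserving \emph{all} two-way marginals is hard, but this does not say what is possible for a given workload. Ghazi et al.~\cite{FPT} proved that small treewidth is sufficient for efficiency, and asked for a clear division between easy and hard instances. To our knowledge, no matching necessary condition was known. Nor was it known how much error a time limit forces.

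We answer both questions, under lattice assumptions. Consider the strategy that drops the cheapest set of marginals needed to make the junction tree fit. We show that for every workload over large enough domains, no mechanism of any kind has much smaller worst-case error in comparable time.

The difficulty is that workload error is an average. A hard instance planted in one part of the workload is useless, because a mechanism can ignore that part. We must plant many instances at once, in attributes that they share, so that disabling all of them costs nearly as much as destroying the treewidth.

Our contributions are as follows:
\begin{enumerate}
\item In Section~\ref{sec:main}, we state the time--error trade-off (Theorem~\ref{thm:tradeoff}), its counterpart for a fixed polynomial running time (Theorem~\ref{thm:fixed}), and the dichotomy (Corollary~\ref{cor:dichotomy}).
\item In Section~\ref{sec:layout}, we prove an unconditional structure theorem. A workload that is far from treewidth $w$ carries a family of communication networks, each on nearly $w$ parties, that no cheap deletion can disable.
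\item In Section~\ref{sec:lower}, we run a signature verifier on these networks and deduce the lower bounds. The dichotomy uses a signature scheme with security $m^s$ whose verifier makes only $\tilde O(s^2)$ table lookups, however large $m$ is.
\end{enumerate}

\section{Background}

Logarithms are in base two, and $H_k=1+\frac12+\dots+\frac1k$.

\subsection{Data, Workloads, and Junction Trees}

\paragraph{Data and workloads.} A dataset $D$ is a multiset of records in $[m]^d$. For a nonempty set of attributes $r\subseteq[d]$, the marginal $M_r(D)$ is the vector of counts of the values of $x_r$ over $x\in D$. A workload $W$ is a family of such sets, which we also call marginals, with weights $c_r>0$ summing to one. We write $c(F)=\sum_{r\in F}c_r$. Up to this normalization, our error measure is that of \aim:
\[
\mathrm{Error}(D,\hat D)=\frac1{|D|}\sum_{r\in W}c_r\norm{M_r(D)-M_r(\hat D)}_1 .
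\]
The \emph{degree} of $W$ is $\Delta=\max_v\sum_{r\ni v}c_r\big/\min_r c_r$. With equal weights, this is the largest number of marginals containing one attribute. Note that $|W|\le 1/\min_r c_r\le d\Delta$.

\paragraph{Junction trees.} A junction tree for a family of marginals is a tree of attribute sets, called bags, such that every marginal lies in a bag and the bags containing any attribute are connected. The \emph{treewidth} is the least possible size of the largest bag, minus one.

\begin{definition}[Distance to Treewidth $w$]
$\tau_w(W)=\min\{c(F): W\setminus F\text{ has treewidth at most }w\}$.
\end{definition}

\subsection{Differential Privacy and Cost}

A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in S]\le e^\epsilon\Pr[\mathcal M(D')\in S]+\delta$ for all events $S$ and all $D,D'$ that differ by adding or removing one record. Throughout, $\epsilon>0$ is an arbitrary constant.

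\begin{definition}[Optimal Error at Cost $T$]
A mechanism of \emph{cost} $T$ comes with a dataset size $N$ of its choosing. It is $(\epsilon,\frac1{10N})$-DP, and on datasets of size $N$ it outputs a list of records using a randomized circuit of size at most $T$, counting input and output bits. We let $\Err_T(W,m)$ be the infimum, over such mechanisms, of $\max_{|D|=N}\mathbb E\,\mathrm{Error}(D,\mathcal M(D))$.
\end{definition}

The circuit may depend arbitrarily on $W$ and $m$. Our lower bounds therefore allow unlimited preprocessing of the workload, and as many records as the mechanism has time to read.

\subsection{Lattices and Other Tools}

Let $n$ be a power of two, $q\equiv5\pmod 8$ a prime, $k=\lceil8\log q\rceil$, and $\Rq=\Z_q[X]/(X^n+1)$. In the inhomogeneous \emph{short integer solution} (SIS) problem~\cite{Ajtai}, we are given a random linear map $A:\Z^{kn}\to\Rq$ and a uniform $u\in\Rq$. We must find $x$ with $Ax=u$ and $\norm{x}_\infty\le\sqrt q$. In the \emph{plain} version, $A$ is a uniform $n\times kn$ matrix over $\Z_q$. In the \emph{ring} version, $x$ is a list of $k$ polynomials and $Ax=\sum_i a_ix_i$ for uniform $a_i\in\Rq$.

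Call the problem \emph{$\gamma$-hard} if, for all large $n$, no circuit of size $2^{\gamma n}$ solves it with probability $2^{-\gamma n}$.

\begin{assumption}[Ring-SIS]\label{as:ring}
For some $\gamma\in(0,1)$, the ring version is $\gamma$-hard when $q$ is the least admissible prime above $n^4$.
\end{assumption}

\begin{assumption}[Constant-Modulus SIS]\label{as:plain}
For some $\gamma\in(0,1)$, the plain version is $\gamma$-hard for every sufficiently large fixed $q$.
\end{assumption}

The first is the exponential form of a standard assumption, in the parameter range connected to worst-case ideal lattice problems~\cite{LM}. We know of no worst-case reduction for the second. The best attacks we know on either take time $2^{\Theta(n)}$. The subexponential attack of~\cite{DEL} needs a norm bound much closer to $q$.

We also use quasi-linear probabilistically checkable proofs (PCPs), in the following form.

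\begin{proposition}[Quasi-Linear PCPs \cite{BS,Dinur}]\label{prop:pcp}
There is a constant $\eta_0>0$ and a polynomial-time map from circuits of size $S$ to 3-CNF formulas with $S\log^{O(1)}S$ clauses, in which every variable occurs $O(1)$ times, with the following properties. An accepted input can be converted in polynomial time to a satisfying assignment. An assignment violating less than an $\eta_0$ fraction of the clauses can be converted in polynomial time to an accepted input.
\end{proposition}

This is Dinur's quasi-linear assignment tester, applied to the circuit that recognizes Spielman encodings~\cite{Spielman} of accepted inputs, followed by expander replacement~\cite{PY}.

Finally, if $X$ is a sum of independent terms in $[0,a]$ with $\mathbb EX\le\mu$, the Chernoff bound gives
\begin{equation}\label{eq:chernoff}
\Pr[X\ge x]\le(e\mu/x)^{x/a}\qquad\text{for }x\ge\mu .
\end{equation}

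\section{Prior Work on the Cost of Synthetic Data}

We study the workload error minimization problem of~\cite{AIM}, with its efficiency requirement made explicit.

\begin{problem}[Workload Error under a Time Limit]
Given $W$, $m$ and $T$, determine $\Err_T(W,m)$.
\end{problem}

\subsection{The Junction Tree Baseline}

The following upper bound is not new. It combines the linear program of Barak et al.~\cite{Barak} with the representation used by \pgm. Ghazi et al.~\cite{FPT} give fixed-parameter algorithms for general counting queries, with better dependence on the number of records.

\begin{proposition}[Baseline]\label{prop:upper}
For all $W$, $m$, $w$ and $\alpha\in(0,1)$, we have $\Err_T(W,m)\le2\tau_w(W)+\alpha$ for some $T=(m^{w+1}d\,|W|/\alpha)^{O(1)}$.
\end{proposition}

\begin{proof}
Drop marginals of weight $\tau_w(W)$ and fix a junction tree for the rest. Add Laplace noise of scale $|W|/\epsilon$ to each kept marginal, obtaining $y_r$. Minimize $\sum_r c_r\norm{Np_r-y_r}_1$ over distributions $p$, which is a linear program in the bag marginals. Output $N$ samples from $p$. The dropped marginals contribute at most $2\tau_w(W)$. The kept ones contribute at most $2m^{w+1}|W|/(\epsilon N)+\sqrt{m^{w+1}/N}$ in expectation, which is at most $\alpha$ for a suitable $N$.
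\end{proof}

\subsection{Existing Lower Bounds and Techniques}

\paragraph{Hardness of synthetic data.} Dwork et al.~\cite{DNRRV} observed that if records are signatures, accurate synthetic data must either copy one or forge one. Ullman and Vadhan~\cite{UV} added PCPs, so that validity can be checked with low-order marginals. We use both ideas. In those works the PCP dictates which marginals are needed, whereas we must make do with the given workload.

\paragraph{Necessity of treewidth.} Grohe~\cite{Grohe} and Marx~\cite{Marx} showed that large treewidth makes exact constraint satisfaction hard on every graph. Chandrasekaran, Srebro and Harsha~\cite{CSH} studied the analogous question for graphical model inference. We borrow Marx's use of concurrent flows. These results do not address a solver that may ignore some constraints. They also concern a solver that starts with nothing, while a synthesizer is handed many solutions. For approximate constraint satisfaction, Romero, Wrochna and \v Zivn\'y~\cite{RWZ} give a broad sufficient condition for tractability.

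\paragraph{Decomposition and routing.} Bansal, Reichman and Umboh~\cite{BRU} approximate the deletion distance to small treewidth by recursively removing vertices and edges together. Our recursion has this form, but its purpose is to extract networks that can coexist within the capacity of each attribute. Its analysis uses ball carving~\cite{CKR} and well-linkedness arguments in the style of~\cite{LR,CKS}. Random relays are due to Valiant and Brebner~\cite{VB}. PCPs are routed through specially chosen graphs in~\cite{BMVY}.

\paragraph{Lattice signatures.} Our signatures use tagged gadget trapdoors~\cite{ABB,MP} and rejection sampling~\cite{Lyu}. The ring version is a routine combination of these. The version with lookup tables, which keeps the modulus constant, is designed for the dichotomy.

\section{The Junction Tree Barrier}\label{sec:main}

Our main result is a converse to Proposition~\ref{prop:upper}. It places no restriction on the shape of the workload, its weights, or the order of its marginals.

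\begin{theorem}[Time--Error Trade-off]\label{thm:tradeoff}
Under Assumption~\ref{as:ring}, there is a constant $C$ such that the following holds for every workload $W$ and all $m,w\ge C$ with $\tau=\tau_w(W)>0$. Let $\Lambda=\log(d\Delta\log m)$ and $\theta=\tau^{C/\log m}$. If $T\le m^{\theta w/\Lambda^C}$, then
\[
\Err_T(W,m)\ \ge\ \frac{\tau}{\Lambda^C}\cdot\min\Big\{1,\ \frac{\theta\log m}{\Delta}\Big\}.
\]
\end{theorem}

\paragraph{Large domains.} If $m\ge\max\{d,2^\Delta\}$, then $\tau\ge1/(d\Delta)\ge m^{-2}$. Both $\theta$ and the minimum are then bounded below by constants. Combining the theorem with Proposition~\ref{prop:upper} and enlarging $C$ determines the whole trade-off curve.

\begin{corollary}\label{cor:curve}
Under Assumption~\ref{as:ring}, for every workload $W$, every $m\ge\max\{d,2^\Delta,C\}$ and every $s\ge C$,
\[
\frac{\tau_{s\Lambda^C}(W)}{\Lambda^C}\ \le\ \Err_{m^s}(W,m)\ \le\ 2\,\tau_{s/C}(W)+\frac1m .
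\]
\end{corollary}

For the edges of a square grid, $\tau_w=\Theta(1/w)$ when $1\le w\le\sqrt d/4$. The best error at cost $m^s$ is thus $1/s$ up to factors $\Lambda^{O(1)}$, until $s$ nears $\sqrt d$. For the \textsc{all-3way} and \textsc{target} workloads used to evaluate \aim, $\tau_w\ge\frac12$ up to $w=\Omega(d)$. There, error below $\Lambda^{-O(1)}$ requires cost $m^{d/\Lambda^{O(1)}}$, while cost $m^{O(d)}$ suffices to write down the full joint distribution.

\paragraph{Small domains.} Suppose $\Delta$ is bounded, and fix $\zeta>0$. For a large enough \emph{constant} $m$ we have $\theta\ge\tau^\zeta$. Error below $\tau^{1+\zeta}/\log^{O(1)}d$ then requires cost $\exp(\tau^\zeta w/\log^{O(1)}d)$. For instance, on the edges of any bounded-degree expander, error below $1/\log^{O(1)}d$ requires cost $\exp(d/\log^{O(1)}d)$.

\paragraph{Polynomial time.} Theorem~\ref{thm:tradeoff} says nothing when $w<\Lambda^C$, so it does not locate the boundary of polynomial time. In the next theorem, the width depends on the exponent of the running time alone.

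\begin{theorem}[Fixed Polynomial Time]\label{thm:fixed}
Under Assumption~\ref{as:plain}, there is a constant $C$ such that the following holds. Let $s\ge2$ and $w=Cs^2\log^8s$. For every workload $W$ on $d\ge2$ attributes and all sufficiently large $m$,
\[
\Err_{m^s}(W,m)\ \ge\ \frac{\tau_w(W)}{Cw\log^4d}.
\]
\end{theorem}

\begin{corollary}[Dichotomy]\label{cor:dichotomy}
Under Assumption~\ref{as:plain}, the following are equivalent for any class $\mathcal W$ of workloads.
\begin{enumerate}
\item The workloads in $\mathcal W$ have bounded treewidth.
\item For all $W\in\mathcal W$, $m$ and $\alpha\in(0,1)$, error $\alpha$ is achievable at cost $(md/\alpha)^{O(1)}$.
\item There is an $s$ such that, for each $W\in\mathcal W$, $\Err_{m^s}(W,m)\to0$ as $m\to\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
Proposition~\ref{prop:upper} gives $1\Rightarrow2$, and taking $\alpha=1/m$ gives $2\Rightarrow3$. If 3 holds, Theorem~\ref{thm:fixed} gives one $w$ with $\tau_w(W)=0$ for all $W\in\mathcal W$.
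\end{proof}

\section{Laying Out Networks in a Workload}\label{sec:layout}

The \emph{incidence graph} of $W$ has a node for each attribute and each marginal, with $v$ adjacent to $r$ when $v\in r$. We view attributes as memory, and marginals as checks that two attributes hold the same bit.

\begin{definition}[Layout]
A \emph{placement} $j$ of $h$ parties assigns them distinct attributes, called their \emph{hosts}. It also specifies a \emph{price} $\psi_j>0$ and, for each pair of parties, a random simple path between their hosts. Its \emph{load} on a node $u$ is
\[
f_j(u)=\frac1h\sum_{\text{pairs}}\Pr[u\text{ is an interior node of the path}].
\]
A \emph{layout} is a list of placements, of one of two types.
\begin{itemize}
\item[I.] No two placements share a host.
\item[II.] An attribute may be a host in many placements, but always for the same party. No node is interior to paths of two placements, and no host is interior to any path.
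\end{itemize}
The \emph{value} of the layout is $\nu=h\sum_j\psi_j$.
\end{definition}

\begin{theorem}[Layouts]\label{thm:layout}
Let $h\ge2$ and $R=\lceil8h\log h\rceil$, and suppose $\tau_{3R}(W)>0$. Then $W$ has a layout with at most $d$ placements and value $\nu=\Omega(\tau_{3R}(W)/\log^4d)$, such that
\begin{equation}\label{eq:loads}
\sum_jf_j(v)=O(\log^2h)\ \text{ for all attributes }v,\qquad
\sum_j\psi_jf_j(r)\le c_r\ \text{ for all marginals }r.
\end{equation}
\end{theorem}

By the second inequality, cutting a constant fraction of the paths in every placement requires deleting marginals of weight $\Omega(\nu)$. The first inequality does not involve $d$, which is essential for Theorem~\ref{thm:fixed}.

To prove the theorem we build a junction tree from the top down, deleting marginals as needed. We then show that any expensive stage of the construction yields a layout.

\paragraph{Regions and cuts.} A \emph{region} is a set $U$ of attributes together with a set $W_U$ of marginals. Let $\Gamma_U$ be the subgraph of the incidence graph induced on $U\cup W_U$. The \emph{boundary} $Y_U$ consists of the attributes outside $U$ that occur in $W_U$. The root region is $([d],W)$.

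A \emph{cut} of $U$ is a pair $(S,F)$ with $S\subseteq U$ and $F\subseteq W_U$. Its \emph{children} are the components of $\Gamma_U-S-F$ that contain an attribute. They are regions with disjoint node sets, and their boundaries lie in $Y_U\cup S$.

Suppose we cut recursively until no region remains. A marginal of $W_U\setminus F$ that passes to no child lies in $Y_U\cup S$. The sets $Y_U\cup S$ are therefore the bags of a junction tree for all marginals that were never put in an $F$.

We use two kinds of cut. The two lemmas below are proved in Appendix~\ref{app:layout}.

\paragraph{The First Case: Halving a Region.} A cut is \emph{balanced} if each child has at most $|U|/2$ attributes. Let $\varphi(U)$ be the least $c(F)$ over balanced cuts with $|S|\le R$. Such a cut exists: take $S=U$ if $|U|\le R$, and $F=W_U$ otherwise. To \emph{halve} $U$ is to apply a minimizer.

\begin{lemma}\label{lem:halve}
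If $\varphi(U)>0$, there is a type I layout inside $\Gamma_U$ that satisfies \eqref{eq:loads} and has value $\Omega(\varphi(U)/\log^2d)$.
\end{lemma}

\paragraph{The Second Case: Trimming a Boundary.} Suppose $|Y_U|>R$. A cut has \emph{gain} $p\in\{1,\dots,h\}$ if $|S|\le h$ and each child has at most $|Y_U|-p$ boundary attributes. For example, $(\emptyset,W_U)$ has gain $h$. Let $\psi(U)$ be the least value of $c(F)/p$. To \emph{trim} $U$ is to apply a minimizer.

\begin{lemma}\label{lem:trim}
If $\psi(U)>0$, then any $h$ attributes of $Y_U$ are the hosts of a placement that has all its interior nodes in $\Gamma_U$, satisfies \eqref{eq:loads}, and has price $\Omega(\psi(U)/\log^2h)$.
\end{lemma}

These paths never pass through the boundary. This matters because one boundary attribute may be shared by arbitrarily many regions.

\paragraph{Putting the Cases Together.}

\begin{proof}[Proof of Theorem~\ref{thm:layout}]
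We proceed in phases. At the start of a phase, every region has at most $R$ boundary attributes. We halve every region, leaving boundaries of size at most $2R$. We then trim repeatedly until all boundaries again have size at most $R$.

No region survives $\lfloor\log d\rfloor+1$ phases, and every bag has size at most $2R+h\le3R$. The total deleted weight is thus at least $\tau_{3R}(W)$. So in some phase, either halving or trimming deletes weight $\xi=\Omega(\tau_{3R}(W)/\log d)$.

Suppose halving does. The halved regions are disjoint, so the union of their layouts from Lemma~\ref{lem:halve} is a type I layout of value $\Omega(\xi/\log^2d)$.

Suppose instead that trimming does. Say that a region $U$ trimmed with gain $p$ in this phase \emph{occupies} the $p$ levels $|Y_U|-p+1,\dots,|Y_U|$, and charge $\psi(U)$ to each. The charges total $\xi$, and all levels lie in $[2R]$. Some level therefore receives at least $\xi/(2R)$. The descendants of a region occupy only lower levels than it does. Hence the regions on one level are disjoint, and none contains a boundary attribute of another.

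Label every attribute with an independent uniform party. A boundary of size more than $R$ misses some label with probability at most $he^{-R/h}\le\frac12$. So for some labeling, the regions on our level whose boundaries contain every label have $\sum\psi(U)\ge\xi/(4R)$. In each of these with $\psi(U)>0$, choose for each party a host with that label, and apply Lemma~\ref{lem:trim}. The result is a type II layout of value
\[
h\cdot\Omega\Big(\frac{\xi}{R\log^2h}\Big)=\Omega\Big(\frac{\xi}{\log^3h}\Big).
\]
Since $\tau_{3R}(W)>0$ implies $h\le d$, both cases give the stated value. There are at most $d$ placements because they have disjoint hosts or lie in disjoint regions.
\end{proof}

By Carath\'eodory's theorem, each random path may be assumed to take at most $d+|W|+1$ values. The layout can therefore be hard-wired into a circuit of size polynomial in $d$ and $|W|$.

\section{From Layouts to Lower Bounds}\label{sec:lower}

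Each record of our hard dataset will hold a signature, written out once in every placement.

\paragraph{Tokens.} A \emph{verifier} is a Boolean circuit. The strings it accepts are \emph{tokens}, and each token includes a \emph{tag} from a set $\Tags$. A \emph{random token} is obtained by choosing a uniform tag and then a uniform token with that tag. This sampling need not be efficient.

\begin{lemma}[Tokens]\label{lem:tokens}
Under Assumption~\ref{as:ring} there is a random \emph{ring verifier} of size $n\log^{O(1)}n$. Under Assumption~\ref{as:plain}, for each sufficiently large power of two $p$, there is a random \emph{$p$-block verifier} of size $2^{O(n\log p/p)}$. Both have the following properties as $n\to\infty$.
\begin{enumerate}
\item $|\Tags|\ge2^{\gamma n/4}$, and with probability $1-o(1)$ every tag has a token.
\item Given the verifier and $N\le2^{\gamma n/8}$ independent random tokens, a circuit of size $2^{\gamma n/2}$ outputs a token with a new tag with probability at most $0.1$.
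\end{enumerate}
\end{lemma}

\paragraph{Systems.} Next we break verification into small pieces. A \emph{system} for a verifier consists of \emph{items}. Each item holds a bit string and has a set of \emph{valid} strings. The bit positions are perfectly matched by $E$ \emph{links}, each joining two different items. A link is \emph{broken} if its bits differ or if either of its items is invalid.

An encoder maps each token to strings with no broken link. The system has \emph{gap} $\eta$ if a decoder recovers a token from any strings with fewer than $\eta E$ broken links.

\begin{lemma}[Systems]\label{lem:systems}
\begin{enumerate}
\item[(a)] There are constants $k_0$ and $\eta>0$ such that, for any $E_0\ge n\log^{O(1)}n$, the ring verifier has a system with gap $\eta$, with $E_0/2\le E\le E_0$, and with at most $k_0$ links per item.
\item[(b)] For some $b=\Theta(n\log p/p)$, the $p$-block verifier has a system with $\eta E=\Omega(b)$ and at most $4b$ links per item. Its number of items $h$ is independent of $n$, and $p\le h=O(p^2\log p)$.
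\end{enumerate}
Construction, encoding and decoding have cost $E_0^{O(1)}$ in (a) and $2^{O(b)}$ in (b).
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:tokens}.

\paragraph{Embedding a system in a record.} Fix a layout. In each placement, assign every item to a party, by a rule given later, and give every link a uniformly random \emph{relay} party. These choices are independent across placements for type I, and common to all placements for type II. The \emph{walk} of a link in a placement goes from the host of one of its items to the host of its relay, and on to the host of its other item. Each of the two legs is an independent sample of the placement's random path, and is trivial if its ends coincide.

A host is asked to store the strings of its items. Every other occurrence of an attribute on a walk asks that attribute to store one copy of the link's bit. For type II, the bits at a host are stored once and shared by all placements. In a given placement, one link thus requests at most two bits of any attribute.

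We read an attribute's value as $L=\lfloor\log m\rfloor$ bits. An attribute asked for more than $L$ bits is \emph{overloaded} and stores nothing. A link is \emph{discarded} in a placement if its walk meets an overloaded attribute or its two items have the same party.

A record \emph{passes} the marginal $r$ if two conditions hold:
\begin{itemize}
\item all item strings stored in attributes of $r$ are valid;
\item whenever an undiscarded walk takes a step $u,r,v$, its bits at $u$ and $v$ agree.
\end{itemize}
Passing depends only on $x_r$. Encoding a token and copying each bit along its walks gives a record that passes every marginal. Conversely, a record \emph{yields a token} if the decoder succeeds on the strings in some placement, with unstored strings read as zeros.

Let $D_j$ be the number of links discarded in placement $j$, and $V_j(r)$ the number of visits its walks make to $r$. Call the embedding \emph{$\lambda$-good} if
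\begin{equation}\label{eq:good}
\sum_j\psi_jD_j\le\frac{\eta E}2\sum_j\psi_j
\qquad\text{and}\qquad
\sum_j\psi_jV_j(r)\le\lambda c_r\ \text{ for all }r\in W.
\end{equation}

\begin{lemma}[Copy or Forge]\label{lem:trace}
Suppose that for every verifier, the embedding is $\lambda$-good with probability at least $0.9$, and that $\kappa\le\min\{1,\eta E\nu/(2h\lambda)\}$. Consider a mechanism with $N\le2^{\gamma n/8}$. Suppose one circuit of size $2^{\gamma n/2}$ can build the embedding, encode $N$ tokens, run the mechanism, and decode its output. If $n$ is large enough in terms of $\epsilon$, then the mechanism has expected error at least $\kappa/2$ on some dataset of size $N$.
\end{lemma}

\begin{proof}
Fix a good embedding, and a record that fails a set $F$ of marginals with $c(F)<\kappa$. Consider an undiscarded link whose walk avoids $F$. The first and last marginals of the walk show that both items are valid, and its steps show that the two bits agree. So the link is not broken. The numbers $B_j$ of broken links therefore satisfy
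\[
\sum_j\psi_jB_j\le\frac{\eta E}2\sum_j\psi_j+\lambda c(F)<\eta E\sum_j\psi_j .
\]
Hence some $B_j<\eta E$, and the record yields a token.

Let $D$ encode $N$ random tokens, and let $\hat D$ be the output. Suppose no record of $\hat D$ yields a token. If $a_r$ of its records fail $r$, we have just shown that $\sum_rc_ra_r\ge\kappa|\hat D|$. Comparing failing and passing cells separately gives
\[
\norm{M_r(D)-M_r(\hat D)}_1\ge a_r+(N-|\hat D|)_+ .
\]
Thus $N\cdot\mathrm{Error}(D,\hat D)\ge\kappa|\hat D|+(N-|\hat D|)_+\ge\kappa N$.

It remains to bound the probability that $\hat D$ yields a token. Let $\hat t$ be the tag of the first token found. By Lemma~\ref{lem:tokens}, $\hat t$ is new with probability at most $0.1$. The tag $t_i$ of the $i$th record is independent of the verifier, the embedding and the other records. Removing that record and applying privacy gives
\[
\Pr[\hat t=t_i]\le\frac{e^\epsilon}{|\Tags|}+\frac1{10N}.
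\]
These bounds sum to $0.1+o(1)$. Adding the probabilities of a bad embedding and of a tag without a token, the error is at least $\kappa$ with probability $0.7-o(1)$. Some fixed dataset is at least as hard as this average.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}]
We take $C$ large; no hidden constant depends on it. Since $\tau>0$, we have $d>w\ge C$, so $\Lambda$ is large too.

\emph{Parameters.} Let $h$ be the largest integer with $3\lceil8h\log h\rceil\le w$, so that $h=\Omega(w/\log w)$. Theorem~\ref{thm:layout} gives a layout with $\nu=\Omega(\tau/\Lambda^4)$. Put $E_0=\theta h\log m/\Lambda^3$. Use the ring verifier with the largest $n$ allowed by Lemma~\ref{lem:systems}(a), and write $b=E/h$.

Since $\log E_0\le\Lambda$, the hypothesis on $T$ gives
\[
n\ge\theta w\log m/\Lambda^{O(1)}\ge\Lambda^{C-O(1)}\log T .
\]
The circuit in Lemma~\ref{lem:trace} has size $(T2^\Lambda)^{O(1)}$, and $N\le T$. The size conditions of that lemma therefore hold.

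\emph{Independence.} Assign items to independent uniform parties. Each leg then joins a uniform ordered pair of parties. So in placement $j$, a link visits $u$ in the interior of a leg $4f_j(u)/h$ times in expectation.

Color the links with $2k_0$ colors so that links sharing an item have different colors. The requests or visits that one color class makes at one node form a sum of independent terms. For type I this holds because placements are independent. For type II it holds because an interior node is used by one placement only, and the requests at a host depend only on the common choices.

\emph{Marginals.} Let $v$ be a host in placement $j$. Its $h-1$ paths each begin with a marginal containing $v$, so $\sum_{r\ni v}f_j(r)\ge\frac12$. By \eqref{eq:loads}, $\psi_j\le2\Delta\min_rc_r$. Hence $\sum_j\psi_jV_j(r)$ has mean at most $4bc_r$ and terms at most $4\Delta c_r$. Apply \eqref{eq:chernoff} to each color and to each of the $|W|\le2^\Lambda$ marginals. The second part of \eqref{eq:good} holds with probability at least $0.99$, for some $\lambda=O(b+\Delta\Lambda)$.

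\emph{Attributes.} The expected number of bits requested of an attribute is $O(b\log^2h)=O(\theta L/\Lambda)$. Condition on all choices made for one link in one placement. That link and the links sharing an item with it request at most $4k_0\le L/2$ bits, and the other links keep their distribution. For a given attribute to be overloaded, the other links of some color must therefore request at least $L/(4k_0)$ bits. By \eqref{eq:chernoff}, this has probability at most
\[
2k_0\,\big(O(\theta/\Lambda)\big)^{L/(8k_0)}\le\tau/\Lambda^5 .
\]
Here we used that $L$ and $\Lambda$ are large, and that $\theta^{L/(8k_0)}\le\tau$ when $C\ge16k_0$.

Now choose a placement with probability proportional to its price, and a uniform link. By \eqref{eq:loads}, the expected number of marginal visits on the walk is
\[
\frac{4}{h\sum_j\psi_j}\sum_r\sum_j\psi_jf_j(r)\le\frac4\nu .
\]
The walk makes one more attribute visit than marginal visits. The link is thus discarded with probability at most
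\[
\frac1h+\Big(1+\frac4\nu\Big)\frac\tau{\Lambda^5}=\frac1h+O\Big(\frac1\Lambda\Big)\le\frac\eta{200}.
\]
By Markov's inequality, the first part of \eqref{eq:good} holds with probability at least $0.99$.

\emph{Conclusion.} We have $\eta E\nu/(2h\lambda)=\Omega\big(\nu b/(b+\Delta\Lambda)\big)$. Lemma~\ref{lem:trace} therefore applies with $\kappa=\Omega\big(\tau\Lambda^{-8}\min\{1,\theta\log m/\Delta\}\big)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Let $p=\Theta(s\log^3s)$ be a power of two, with a large hidden constant. Use the $p$-block verifier and the system of Lemma~\ref{lem:systems}(b). It has $h=O(s^2\log^7s)$ items, so $3\lceil8h\log h\rceil\le w$ for a suitable $C$. We may assume $\tau_w(W)>0$. Take the layout of Theorem~\ref{thm:layout} and assign one item to each party.

Each party has at most $4b$ links, so a pair of parties is joined by at most $8b/h$ legs in expectation. By \eqref{eq:loads}, the sum $\sum_j\psi_jV_j(r)$ has mean at most $8bc_r$, and an attribute is asked for $O(b\log^2h)$ bits in expectation. Choose the largest $n$ for which the latter bound is at most $L/2$. Then
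\[
b=\Theta(\log m/\log^2p),\qquad n=\Theta(p\log m/\log^3p).
\]
All these loads are sums of $O(b)$ independent bounded terms, with constants depending on $W$ and $s$, and $b\to\infty$ with $m$. So with probability $1-o(1)$, no link is discarded and the embedding is $16b$-good.

The circuit in Lemma~\ref{lem:trace} has size $m^{O(s)}$, which is at most $2^{\gamma n/8}$ by the choice of $p$. Since $\eta E=\Omega(b)$, we have $\eta E\nu/(2h\lambda)=\Omega(\nu/h)$. The lemma applies with $\kappa=\Omega\big(\tau_w(W)/(w\log^4d)\big)$.
\end{proof}

\section{Discussion and Limitations}

The cap on junction tree size in \aim{} reflects the complexity of the task itself. A generator that avoids junction trees can accept more measurements. In the range of Corollary~\ref{cor:curve}, it cannot turn them into a substantially better worst-case guarantee. We close with what the results leave open.

\limit{Worst-Case Data} The hard datasets are cryptographic, the constants are large, and the lower bounds are conditional. They do not preclude gains on natural data, but they show that a proof of such gains must assume something about the data. The matching upper bound is for the baseline of Proposition~\ref{prop:upper}. We prove no guarantee for \aim's own selection rule.

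\limit{Dense Workloads over Small Domains} The factor involving $\Delta$ in Theorem~\ref{thm:tradeoff} cannot simply be removed. For all two-way marginals, $\tau_w\ge\frac12$ up to $w=\Omega(d)$. Yet treating the attributes as independent given $s$ well-chosen ones has average error $O(\sqrt{\log m/s})$~\cite{BRS,RT}, at cost $(dm)^{O(s)}$. We do not determine the trade-off when $\log m\ll\Delta$, and our theorems do not cover binary attributes.

\limit{Unequal Domains} An attribute with $n_i\ge m$ values can simulate $\lfloor\log_mn_i\rfloor$ attributes with $m$ values, so our lower bounds apply through the split workload. Treewidth $w$ after splitting gives bags of at most $m^{2(w+1)}$ cells before splitting. The governing quantity is then the number of cells in the junction tree, which is what \aim{} caps.

\limit{Remaining Gaps} We do not know whether $s^2$ in Theorem~\ref{thm:fixed} can be replaced by $s$, or whether the factor $\log^4d$ can be removed. Because of our losses in the error, we also do not classify the workloads that admit, for each constant error, a polynomial-time mechanism whose exponent depends on that error.

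\appendix

\section{Layout Proofs}\label{app:layout}

Fix a region $U$ and a number $\psi>0$. Give each attribute of $\Gamma_U$ capacity $1$, and each marginal $r$ capacity $c_r/\psi$. A cut $Z=(S,F)$ then has $\capa(Z)=|S|+c(F)/\psi$.

A \emph{length function} is a map $\ell\ge0$ on the nodes of $\Gamma_U$ with $\sum_u\capa(u)\ell(u)=1$. The length of a path in $\Gamma_U$ is the sum of $\ell$ over its nodes, including both ends. We write $\dist$ for the least length of a path between two nodes or sets.

We use flow duality in the following form, which is an instance of the minimax theorem. Fix the hosts of some placements, and allow only paths whose interior lies in $\Gamma_U$. Suppose that for every length function,
\begin{equation}\label{eq:dual}
\frac1h\sum_j\sum_{\text{pairs}}(\text{least length of the interior of a path between the two hosts})\le\chi .
\end{equation}
Then there are random paths with $\sum_jf_j(u)\le\chi\,\capa(u)$ for all $u$. At price $\psi/\chi$, these placements load each attribute by at most $\chi$ and satisfy the second part of \eqref{eq:loads}.

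\begin{lemma}[Ball Carving \cite{CKR}]\label{lem:carve}
Given a length function, node sets $A_1,\dots,A_k$ and $\rho>0$, there is a cut $Z$ with $\capa(Z)\le H_k/\rho$ such that every component of $\Gamma_U-Z$ either meets none of the sets or lies within distance $\rho$ of one of them.
\end{lemma}

\begin{proof}
Choose a uniform $\sigma\in(0,\rho)$ and a uniform order on $[k]$. Say that $i$ \emph{reaches} $u$ if $\dist(A_i,u)-\ell(u)\le\sigma$. Let $i(u)$ be the first index that reaches $u$, if there is one. Put $u$ in $Z$ if $\dist(A_{i(u)},u)>\sigma$.

If $u\notin Z$ is reached, then $i(u)$ also reaches every neighbor of $u$. So in a component of $\Gamma_U-Z$, either no node is reached, or all nodes have the same $i(u)$ and lie within distance $\sigma$ of that set. Every node of every $A_i$ is reached.

The set that is $j$th closest to $u$ puts $u$ in $Z$ only if $\sigma$ falls in an interval of length $\ell(u)$ and the set precedes the $j-1$ closer ones. Hence $\Pr[u\in Z]\le H_k\ell(u)/\rho$, and $\mathbb E\,\capa(Z)\le H_k/\rho$.
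\end{proof}

\subsection{The First Case: Halving a Region}

\begin{proof}[Proof of Lemma~\ref{lem:halve}]
\emph{Choosing a price.} Let $g(\psi)$ be the minimum of $\psi|S|+c(F)$ over all balanced cuts. This function is concave and piecewise linear, with $g(0)=0$. Its slope on each piece is $|S|$ for an optimal cut. Let $\psi^*$ be the point where the slope first becomes at most $R$. Then $g(\psi^*)\ge\varphi(U)>0$, so $\psi^*>0$.

Among all $\psi$ and all cuts $(X,F_0)$ that are optimal at $\psi$ and have $|X|>R$, choose one maximizing $\mu=\psi|X|$. Then $\psi^*\le\mu$, and $g'(z)\le\min\{d,\mu/z\}$ for $z<\psi^*$. Integrating gives
\[
\varphi(U)\le\mu(1+\ln d).
\]
Use this $\psi$ to define capacities, and put $K=|X|$.

\emph{The set $X$ is hard to separate.} We claim that for every cut $Z=(S,F)$ with $\capa(Z)<K$, some component of $\Gamma_U-Z$ contains all but at most $\capa(Z)$ members of $X$.

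By optimality of $(X,F_0)$, the cut $Z$ is not balanced. So some component $Q$ has more than $|U|/2$ attributes. The cut $(S\cup(X\cap Q),\,F\cup F_0)$ is balanced, because each of its children lies outside $Q$ or inside a child of $(X,F_0)$. Optimality now gives
\[
\psi|S|+\psi|X\cap Q|+c(F)+c(F_0)\ge\psi K+c(F_0),
\]
which says that $|X\setminus Q|\le\capa(Z)$. Taking $Z$ empty shows that $X$ lies in one component of $\Gamma_U$.

\emph{Routing.} Since $K>R$, we have $K/H_K\ge h$. Choose $\lfloor K/(hH_K)\rfloor$ disjoint $h$-subsets of $X$ as hosts. We verify \eqref{eq:dual} with $\chi=3$.

Given a length function, apply Lemma~\ref{lem:carve} to the singletons of $X$ with $\rho=2H_K/K$. The cut has capacity at most $K/2$. By the claim, there is an $o\in X$ with at least half of $X$ within distance $\rho$ of it.

For $\sigma\ge\rho$, let $Z_\sigma=\{u:\dist(o,u)-\ell(u)\le\sigma<\dist(o,u)\}$. No component of $\Gamma_U-Z_\sigma$ contains both a node within distance $\sigma$ of $o$ and a node farther away. At most half of $X$ is farther away, so the claim gives
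\[
|\{x\in X:\dist(o,x)>\sigma\}|\le\capa(Z_\sigma).
\]
Since $\int\capa(Z_\sigma)\,d\sigma\le1$, we obtain $\sum_{x\in X}(\dist(o,x)-\rho)_+\le1$. Routing each pair through $o$, the left side of \eqref{eq:dual} is at most
\[
\sum_{\text{hosts }x}\dist(o,x)\le1+\frac K{H_K}\,\rho=3 .
\]
The resulting layout has value at least
\[
h\cdot\frac\psi3\cdot\frac K{2hH_K}=\frac\mu{6H_K}\ge\frac{\varphi(U)}{6(1+\ln d)^2}. \qedhere
\]
\end{proof}

\subsection{The Second Case: Trimming a Boundary}

\begin{proof}[Proof of Lemma~\ref{lem:trim}]
Define capacities with $\psi=\psi(U)$. Let $y_1,\dots,y_h$ be the hosts, and let $A_a$ be the nonempty set of marginals in $W_U$ that contain $y_a$. The interior of a path from $y_a$ to $y_{a'}$ is a path from $A_a$ to $A_{a'}$ in $\Gamma_U$. Such a path exists, since $U$ is not the root and so $\Gamma_U$ is connected.

Fix a length function and $\rho>0$. Call $a\ne a'$ \emph{far partners} if $\dist(A_a,A_{a'})>\rho$. Let $k\ge0$ be the largest integer such that $k$ parties each have at least $k$ far partners. At most $k$ parties have more than $k$ far partners, so there are at most $kh$ far pairs.

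We claim that $k\le H_h/\rho$. Suppose $k\ge1$, and apply Lemma~\ref{lem:carve} to the sets of those $k$ parties, obtaining $Z=(S,F)$. Consider a child of $Z$. Either it misses all $k$ sets, or it lies within distance $\rho$ of one of them and so misses the sets of that party's far partners. In both cases, at least $k$ attributes of $Y_U$ are absent from its boundary. Its boundary thus has size at most $|Y_U|-k+|S|$.

If $\capa(Z)<k$, then $Z$ has gain $p=k-|S|\ge1$ and $c(F)<\psi p$. This contradicts the definition of $\psi(U)$. Hence $k\le\capa(Z)\le H_h/\rho$, as claimed.

In particular there are no far pairs when $\rho>H_h$. Integrating the number of far pairs over $\rho$ gives
\[
\frac1h\sum_{a<a'}\dist(A_a,A_{a'})\le\int_0^{H_h}\min\Big\{h,\frac{H_h}\rho\Big\}\,d\rho=H_h(1+\ln h).
\]
So \eqref{eq:dual} holds with $\chi=O(\log^2h)$.
\end{proof}

\section{Token and System Proofs}\label{app:tokens}

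\subsection{The Verifiers}

Since $q\equiv5\pmod8$, the order of $q$ modulo $2n$ is $n/2$. So $X^n+1$ is a product of two irreducible polynomials of degree $n/2$ over $\Z_q$. Let $\Tags$ be the set of polynomials with $0/1$ coefficients and degree less than $\lceil\gamma n/4\rceil$. The difference of two distinct tags has degree less than $n/2$, and is therefore invertible in $\Rq$.

Both verifiers use a way of writing every $y\in\Rq$ as
\[
y=\sum_{i\in I}\phi_i(y)\,e_i,\qquad\sum_{i\in I}\norm{\phi_i(y)}_1\le\beta ,
\]
where the $e_i\in\Rq$ are fixed and the \emph{digits} $\phi_i(y)$ are integer polynomials.
\begin{itemize}
\item \emph{Ring verifier.} Take $q$ and $A$ as in Assumption~\ref{as:ring}. Let $e_i=2^i$, and let $\phi_i(y)$ collect the $i$th bits of the coefficients of $y$. Then $|I|=\lceil\log q\rceil$ and $\beta=n\lceil\log q\rceil$.
\item \emph{$p$-block verifier.} Take an admissible prime $q\in[p^4,2p^4]$ and a plain $A$. Divide the $n$ coefficients into $p$ equal blocks. Let $I$ consist of the pairs (block, possible content), with $e_i$ having that content in that block and zeros elsewhere. Let $\phi_i(y)\in\{0,1\}$ indicate whether $y$ has that content in that block. Then $|I|=pq^{n/p}$ and $\beta=p$.
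\end{itemize}
In both cases $A$ commutes with multiplication by digits. The point of the second choice is that $\beta$ does not grow with $n$, so the modulus need not either.

Put $K=\lceil32\beta k/\gamma\rceil$. For large $p$ and $n$, both choices satisfy $K+\beta\le\sqrt q$ and $|I|\le2^{\gamma n/8}$.

The verifier is specified by $A$ and independent uniform elements $u$ and $(u_i)_{i\in I}$ of $\Rq$. It accepts $(t,x,y)\in\Tags\times\Z^{kn}\times\Rq$ if
\begin{equation}\label{eq:verify}
\norm x_\infty\le K\qquad\text{and}\qquad Ax+\sum_{i\in I}\phi_i(y)\,u_i+ty=u .
\end{equation}
The size bounds in Lemma~\ref{lem:tokens} follow from fast polynomial multiplication in the first case, and from table lookup in the second.

\begin{proof}[Proof of Lemma~\ref{lem:tokens}]
Given an SIS instance $(A,u)$ and a tag $t^*$, simulate a verifier by setting $u_i=Az_i-t^*e_i$ for independent uniform $z_i\in\{0,1\}^{kn}$. Let $z(y)=\sum_i\phi_i(y)z_i$, so that $\norm{z(y)}_\infty\le\beta$. The equation in \eqref{eq:verify} becomes
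\begin{equation}\label{eq:sim}
A\big(x+z(y)\big)+(t-t^*)\,y=u .
\end{equation}
A token with tag $t^*$ therefore gives the SIS solution $x+z(y)$.

\emph{The simulated verifier is close to the real one.} Let $z,z'$ be independent and uniform in $\{0,1\}^{kn}$. In the plain case, $A(z-z')$ is uniform unless $z=z'$. In the ring case, it is uniform unless one of the two irreducible factors divides all $k$ components of $z-z'$. Once the upper $n/2$ coefficients of a component are fixed, divisibility determines the lower ones. So in both cases the exception has probability at most $2\cdot2^{-kn/2}\le2q^{-4n}$, and
\[
\Pr[Az=Az']\le q^{-n}+2q^{-4n}.
\]
By Cauchy--Schwarz, the statistical distance of $Az$ from uniform, averaged over $A$, is at most $q^{-3n/2}$. Summing over $i\in I$, the simulated and real verifiers are within distance $q^{-n/2}$, for every $t^*$.

\emph{Tokens with tag $t\ne t^*$ can be sampled exactly.} Choose a uniform integer vector $x'$ with $\norm{x'}_\infty\le K+\beta$. Set
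\[
y=(t-t^*)^{-1}(u-Ax'),\qquad x=x'-z(y),
\]
and accept if $\norm x_\infty\le K$. By \eqref{eq:sim}, accepted triples are tokens. Every token with tag $t$ arises from exactly one choice, namely $x'=x+z(y)$. An accepted triple is thus a uniform token with tag $t$.

Acceptance is guaranteed when $\norm{x'}_\infty\le K-\beta$. So it has probability at least
\[
(1-2\beta/K)^{kn}\ge2^{-4\beta kn/K}\ge2^{-\gamma n/8}.
\]
In particular, every tag other than $t^*$ has a token in the simulation. Using two different values of $t^*$ proves property~1.

\emph{The reduction.} Suppose a circuit violates property~2. Choose $t^*$ uniformly and simulate the verifier. Draw $N$ uniform tags, and give up if one of them equals $t^*$. Otherwise sample their tokens, with at most $n2^{\gamma n/8}$ trials each, and run the circuit.

For a real verifier and an independent $t^*$, the circuit outputs a token with the new tag $t^*$ with probability at least $0.1/|\Tags|$. Given the verifier, the tokens have the same distribution in the real and simulated experiments, unless the trials run out. The reduction therefore succeeds with probability at least
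\[
0.1/|\Tags|-q^{-n/2}-Ne^{-n}>2^{-\gamma n}.
\]
Its size is at most $2^{\gamma n/2}+N2^{\gamma n/8}|I|\,n^{O(1)}<2^{\gamma n}$. This contradicts $\gamma$-hardness.
\end{proof}

\subsection{The Systems}

\begin{proof}[Proof of Lemma~\ref{lem:systems}]
(a) Apply Proposition~\ref{prop:pcp} to the verifier. Take disjoint copies of the formula until the number of variable occurrences lies in $[E_0/2,E_0]$. The items are the clauses and the variables, and there is one link for each occurrence. A clause is valid if its bits satisfy it. A variable is valid if its bits are all equal.

The decoder sets each variable to its first bit, decodes each copy of the formula, and returns any result that the verifier accepts. A clause violated by this assignment must have a broken link. If every copy fails, then at least an $\eta_0$ fraction of all clauses are violated, so at least $\eta_0E/3$ links are broken.

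(b) Call a block of $n/p$ coefficients a \emph{word}. A token consists of $(k+2)p$ words, and the conditions $t\in\Tags$ and $\norm x_\infty\le K$ can be checked word by word. Consider one of the $p$ words of the left side of the equation in \eqref{eq:verify}. It is a sum of:
\begin{itemize}
\item $kp$ terms, each depending on one word of $x$;
\item $p$ table entries, each depending on one word of $y$;
\item $O(p)$ terms, each depending on one word of $t$ and one word of $y$.
\end{itemize}
Using copy gates for fan-out, the verifier is thus a network of $h=O(kp^2)=O(p^2\log p)$ gates whose wires carry words. Each gate has between one and four wires, and the wiring depends only on $p$ and $k$.

Fix a binary code for words with length $b=\Theta(n\log p/p)$ and distance $\Omega(b)$. Make each gate an item, holding the codewords of its wires. The item is valid if these are codewords whose words satisfy the gate's relation. Link corresponding positions at the two ends of each wire.

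An invalid item breaks at least $b$ links, and a wire whose ends hold different words breaks $\Omega(b)$ links. With fewer broken links than this, the strings describe an accepting computation, and its input is a token.
\end{proof}

\end{document}
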